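\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
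\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{SVRG with a Single Shuffle: Dimension-Free Convergence\\ and the Price of Not Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shamir (2016) proved that SVRG solves regularized least squares after a single shuffle of the data, provided that the data size $m$ exceeds the condition number $\kappa$ by a squared logarithm involving the dimension $d$, the accuracy $\epsilon$ and a bound on the iterates. We give the optimal form of this theorem for convex quadratic losses. First, the same algorithm has the with-replacement convergence guarantee, up to universal constants and in every dimension, until the data runs out. Hence $m=\Omega(\kappa\log(1/\epsilon))$ suffices. Second, we show that $\Ocal(\log(1/\epsilon))$ passes over one shuffle suffice if and only if $m=\Omega(\kappa\min\{\log(1/\epsilon),\log d,m\})$. The necessity holds for all randomized first-order algorithms, in polynomially large dimension. Third, when $\epsilon\leq 1/d$ we determine the optimal number of passes for every condition number, up to constants. On ill-conditioned problems it exceeds the cost of accelerated methods with random access by a factor of order $\sqrt{\min\{\log d,m\}}$. The upper bounds use no matrix concentration inequality. They rest on a potential function which tracks the joint influence of every subset of the data on the iterate.
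\end{abstract}

\section{Introduction}

Consider the finite-sum problem
\begin{equation}\label{eq:obj}
\min_{\bw\in\reals^d}~F(\bw)=\frac1m\sum_{i=1}^m f_i(\bw),
\end{equation}
where each $f_i$ is convex and $\mu$-smooth, and $F$ is $\lambda$-strongly convex. Let $\kappa=\mu/\lambda$. The SVRG algorithm \cite{jz} reduces the suboptimality by a factor $\epsilon$ using $\Ocal(\log(1/\epsilon))$ gradients of $F$ and $\Ocal(\kappa\log(1/\epsilon))$ stochastic steps. Its standard analysis needs an independent uniform index at each step, and therefore random access to the data.

Often the data is instead shuffled once and then read sequentially, or is dealt out once to several machines. The remaining data is then correlated with the current iterate. The correlation persists from one epoch to the next, so the epochs cannot be analyzed separately. In this paper we ask how much this costs when the losses are quadratic.

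\subsection{What Was Known Before?}

Our starting point is Theorem 4 of Shamir \cite{shamir}. It concerns regularized least squares, normalized so that $\mu\leq2$, and SVRG with step size $\eta=1/c$ and epochs of length $T\geq 9/(\eta\lambda)$, run along one random permutation. It states that $\lceil\log_4(9/\epsilon)\rceil$ epochs give expected suboptimality $\epsilon$, provided that $c$ is a large constant and
\begin{equation}\label{eq:old}
m~\geq~c\,\log^2\left(\frac{64dmB^2}{\lambda\epsilon}\right)T.
\end{equation}
Here $B$ bounds the suboptimality of all iterates almost surely. With the estimate of $B$ given there, the requirement is of order $\kappa(\log(dm)+\log(1/\epsilon)\log\kappa)^2$. The remarks following that theorem ask whether $B$ and $d$ can be eliminated, and point out that the proof uses the rank-one structure of least squares. The theorem also yields a distributed algorithm, building on Lee et al.\ \cite{lee}. Cen et al.\ \cite{cen} later analyzed distributed SVRG under a similarity assumption on the local objectives.

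Later analyses of variance reduction without replacement \cite{ying,malinovsky} cover general smooth losses, but need a number of passes which grows at least linearly in $\kappa$. For SVRG with a single shuffle, Malinovsky et al.\ \cite{malinovsky} obtain $\Ocal(\kappa^{3/2}\log(1/\epsilon))$ passes, and $\Ocal(\kappa\log(1/\epsilon))$ in a large-data regime. On quadratics, conjugate gradients needs $\Ocal(\sqrt{\kappa}\log(1/\epsilon))$ passes in any order. With random access, accelerated methods need the equivalent of $\Ocal((1+\sqrt{\kappa/m})\log(1/\epsilon))$ passes \cite{katyusha,varag}.

For plain SGD, dimension-free bounds have been proved by exchanging two entries of the permutation \cite{njn,skm}; see \cite{zliu} for recent progress on large step sizes. These results start each pass from a fresh permutation, and the exchange argument uses that gradient steps are non-expansive. An SVRG epoch need not be non-expansive as a function of its snapshot. Another line of work compares expected matrix products with and without replacement \cite{rechtre}, but the exact comparison holds only for step sizes $\Ocal(1/(\mu\sqrt m))$ \cite{xliu}. A recent survey is \cite{survey}. The lower bounds collected there all concern specific algorithms.

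\subsection{Our Results}

We consider convex quadratic losses of arbitrary rank, and write $L=\log(1/\epsilon)$.
\begin{itemize}
\item After $S$ epochs, single-shuffle SVRG has expected relative error at most $(2/(\eta\lambda T)+\Ocal(\eta\mu))^S$, as it does with replacement (Theorem~\ref{thm:svrg}). The condition in \eqref{eq:old} is replaced by $m\geq ST$, which says only that there is enough data to run the algorithm. This removes $B$, $d$, the squared logarithm and the rank assumption.
\item Used as a preconditioner, an SVRG epoch gives guarantees with no condition on $m$ (Theorem~\ref{thm:cg}). The number of passes is $\Ocal(L+\kappa L^2/m)$ in every dimension, and also $\Ocal((1+\sqrt{\kappa\log(2d)/m})L)$.
\item We prove a lower bound for all randomized first-order algorithms which sweep over one ordering of the data (Theorem~\ref{thm:lower}). In polynomially large dimension, the optimal number of passes is
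\[
\Theta\left(1+\frac{L}{\log\big(1+\sqrt{m/(\kappa\ell)}\big)}\right),\qquad \ell=\min\{L,\log d,m\},
\]
whenever $m\geq\kappa\ell$ or $L\geq\min\{\log d,m\}$ (Corollary~\ref{cor:exact}). In particular, $\Ocal(L)$ passes are possible exactly when $m=\Omega(\kappa\ell)$.
\end{itemize}

Section~\ref{sec:prelim} describes the setting. Sections~\ref{sec:svrg}, \ref{sec:cg} and \ref{sec:lower} state the three results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:summary} discusses what they leave unresolved.

\section{Preliminaries and Notation}\label{sec:prelim}

Vectors are in bold, $\norm{\cdot}$ is the Euclidean or spectral norm, and $[m]=\{1,\ldots,m\}$. Asymptotic notation hides only universal constants, which we have not tried to optimize. Each $f_i$ is a quadratic function with Hessian $H_i$, and
\[
0\preceq H_i\preceq\mu I,\qquad H:=\frac1m\sum_{i=1}^mH_i\succeq\lambda I,\qquad \kappa=\mu/\lambda .
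\]
Regularized least squares is the case $H_i=\bx_i\bx_i^\top+\hat\lambda I$. We denote the minimizer of $F$ by $\bw^*$, and assume $\bw^*\neq\mathbf{0}$ to avoid trivialities. The relative error of $\bw$ is
\[
\err(\bw)=\frac{F(\bw)-F(\bw^*)}{F(\mathbf 0)-F(\bw^*)}=\frac{\norm{H^{1/2}(\bw-\bw^*)}^2}{\norm{H^{1/2}\bw^*}^2}.
\]
Throughout, $\epsilon\in(0,1/64]$ and $L=\log(1/\epsilon)$.

A uniformly random permutation $\sigma$ of $[m]$ is drawn once, and $f_{\sigma(j)}$ is stored at \emph{position} $j$. A \emph{pass} visits the positions in increasing or in decreasing order. While at position $j$, an algorithm may query the value and gradient of $f_{\sigma(j)}$ at points of its choice. Our algorithms make at most two queries per visit and store $\Ocal(1)$ vectors. Note that two queries give $H_i\bz=\nabla f_i(\bz)-\nabla f_i(\mathbf 0)$.

\section{Without-Replacement SVRG for Quadratic Losses}\label{sec:svrg}

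A \emph{schedule} is a deterministic sequence of positions $j_1,j_2,\ldots$. Its \emph{multiplicity} is the largest number of times a position appears in it. The algorithm of \cite{shamir} is Algorithm~\ref{alg:svrg} with $j_t=t$, which has multiplicity $1$. Other schedules will be needed in Section~\ref{sec:cg}.

\begin{algorithm}
\caption{SVRG on a single shuffle}\label{alg:svrg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\eta,T,S$, and a schedule $j_1,\ldots,j_{ST}$
\STATE Start from a deterministic point $\tw_1$ (by default, $\mathbf 0$)
\FOR{$s=1,\ldots,S$}
\STATE Compute $\nabla F(\tw_s)$ and set $\bw_{(s-1)T+1}:=\tw_s$
\FOR{$t=(s-1)T+1,\ldots,sT$}
\STATE $\bw_{t+1}:=\bw_t-\eta\left(\nabla f_{\sigma(j_t)}(\bw_t)-\nabla f_{\sigma(j_t)}(\tw_s)+\nabla F(\tw_s)\right)$
\ENDFOR
\STATE Set $\tw_{s+1}$ to the mean of $\bw_{(s-1)T+1},\ldots,\bw_{sT}$, or to a uniformly chosen one of them
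\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:svrg}
Suppose the schedule has multiplicity at most $K$, and $3000\,\eta\mu K\leq1$. Then Algorithm~\ref{alg:svrg} satisfies
\[
\E\left[F(\tw_{S+1})-F(\bw^*)\right]~\leq~\left(\frac{2}{\eta\lambda T}+3000\,\eta\mu K\right)^S\left(F(\tw_1)-F(\bw^*)\right).
\]
In particular, for the schedule $j_t=t$ this holds with $K=1$ whenever $ST\leq m$.
\end{theorem}

For $K=1$, this is the with-replacement guarantee of \cite{jz} up to constants. With the parameters of \cite{shamir} (namely $\mu\leq2$, $\eta=1/c$ for large $c$, and $T\geq9/(\eta\lambda)$), the contraction factor is at most $1/4$. The conclusion of Theorem 4 there thus holds under the sole condition $m\geq ST$.

\begin{corollary}\label{cor:svrg}
In (a) and (b), let $\eta=1/(108000\mu)$ and $T=\lceil9/(\eta\lambda)\rceil=\Ocal(\kappa)$.
\begin{enumerate}
\item[(a)] If $S=\lceil\log_4(1/\epsilon)\rceil$, $m\geq ST$ and $j_t=t$, then $\E[\err(\tw_{S+1})]\leq\epsilon$.
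\item[(b)] Let $\delta\in(0,1)$, $S_0=\lceil\log_2(d/\delta)\rceil$ and $m\geq S_0T$. Use averaged snapshots, and repeat the positions $1,\ldots,S_0T$ cyclically. With probability at least $1-\delta$, we have $\err(\tw_{S+1})\leq2^{-S}$ for all multiples $S$ of $S_0$.
\item[(c)] If $m\geq c_0\kappa L$, where $c_0=96000^2$, then for $j_t=t$ and suitable $\eta,T$, expected relative error $\epsilon$ is reached after $\lceil4L/\log(m/(\kappa L))\rceil$ epochs.
\end{enumerate}
\end{corollary}

Each of these epochs takes two forward passes, the second of which is partial. By (a) and (b), unmodified SVRG succeeds with constant probability in $\Ocal(L)$ passes once $m$ is a large enough multiple of $\kappa\min\{L,\log(2d)\}$. Part (c) is a single-shuffle counterpart of the speedup found in \cite{hannah} for sampling with replacement.

\begin{remark}[Least Squares]\label{rem:ls}
For regularized least squares, $d$ may be replaced by $\min\{d,m+1\}$ in part (b), and also in Theorem~\ref{thm:cg}(b) below. Indeed, all $H_i$ act as $\hat\lambda I$ on the orthogonal complement of the data points. The operator norms bounded in the proofs are therefore attained on a fixed invariant subspace of dimension at most $m+1$.
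\end{remark}

The idea of the proof is as follows. The bias of a stochastic step is controlled by how much the iterate changes when the loss at one position is replaced by $F$. This is a stability argument in the spirit of \cite{njn,skm}. For quadratics, that change itself follows an SVRG recursion, whose bias is controlled by second-order differences, and so on. We put the differences of \emph{all} orders in one potential, with a weight for each position. The errors made at one order are then terms of the same potential, and we pay for them by slowly lowering the weights. Iterated differences are familiar from the Hoeffding and Efron--Stein decompositions \cite{efronstein}. Absorbing a loss by gradually weakening a norm is the device behind abstract Cauchy--Kovalevskaya theorems \cite{nirenberg}.

\subsection{Application to Distributed Learning}

Suppose the losses are split at random among several machines, and each machine cuts its share at random into batches of size $T$. Disjoint batches have the same joint law as consecutive blocks of $\sigma$. As observed in \cite{shamir}, following \cite{lee}, the machines can therefore simulate Algorithm~\ref{alg:svrg}, using one batch and two communication rounds per epoch. By Corollary~\ref{cor:svrg}(a), it suffices that the machines together hold $\lceil\log_4(1/\epsilon)\rceil$ batches of size $T=\Ocal(\kappa)$. This is true in every dimension, including those in which no local Hessian is spectrally close to $H$.

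\section{Arbitrary Condition Numbers}\label{sec:cg}

When $\kappa$ is too large for Corollary~\ref{cor:svrg}, an SVRG epoch can still approximately invert $H+\gamma I$ for a suitable $\gamma$. We use it as a preconditioner for conjugate gradients. Regularized, sample-based preconditioners appear for instance in \cite{disco}. Combining a forward and a backward sweep to obtain symmetry is classical, as in symmetric SOR \cite{saad}.

Fix an integer $k\geq1$ and let $c_1=2\cdot10^7$. If $k\leq m/c_1$, set
\begin{equation}\label{eq:params}
\gamma=\frac{c_1\mu k}{m},\qquad \eta=\big(1500(\lambda+\gamma)(\mu+\gamma)mk\big)^{-1/2},
\end{equation}
and define a matrix $M_\rightarrow$ by
\begin{equation}\label{eq:sweep}
\bz_1=\mathbf 0,\qquad \bz_{t+1}=\bz_t-\eta(H_{\sigma(t)}+\gamma I)\bz_t+\eta\bg,\qquad M_\rightarrow\bg=\frac1m\sum_{t=1}^m\bz_t .
\end{equation}
Define $M_\leftarrow$ in the same way, with $\sigma(m+1-t)$ in place of $\sigma(t)$.

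\begin{algorithm}
\caption{Conjugate gradients with SVRG sweeps}\label{alg:cg}
\begin{algorithmic}
\STATE \textbf{Parameter:} an integer $k\geq1$
\STATE Let $M:=\frac12(M_\rightarrow+M_\leftarrow)$ if $k\leq m/c_1$, and $M:=I$ otherwise
\STATE Starting from $\mathbf 0$, run preconditioned conjugate gradients on $F$, with $M$ as the approximate inverse of $H$
\end{algorithmic}
\end{algorithm}

We will show that $M$ is symmetric and positive definite for every $\sigma$. Each iteration multiplies once by $H$ and once by $M$, which takes at most three passes.

\begin{theorem}\label{thm:cg}
The following hold for all $m,\kappa$ and $d$.
\begin{enumerate}
\item[(a)] Let $k=\lceil c_2(L+\kappa L^2/m)\rceil$, where $c_2$ is a large enough universal constant. Then Algorithm~\ref{alg:cg} has expected relative error at most $\epsilon$ after $\Ocal(L+\kappa L^2/m)$ passes.
\item[(b)] Let $\delta\in(0,1)$ and $k=\lceil\log(d/\delta)\rceil$. With probability at least $1-\delta$, simultaneously for all $\epsilon$, Algorithm~\ref{alg:cg} has relative error at most $\epsilon$ after
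\[
\Ocal\left(1+\frac{L}{\log\big(1+\sqrt{m/(\kappa\min\{k,m\})}\big)}\right)
\]
passes. This quantity is $\Ocal\big((1+\sqrt{\kappa k/m})L\big)$.
\end{enumerate}
\end{theorem}

The proof uses Theorem~\ref{thm:svrg} as a moment inequality. A product of $k$ error matrices of the two sweeps describes $k$ epochs of SVRG, on a schedule of multiplicity $k$. Taking a trace then gives an operator norm bound which costs a single factor of $\log d$ in $\gamma$.

\section{A Lower Bound for All Algorithms}\label{sec:lower}

We now show that the remaining logarithms are necessary. In the next theorem, the algorithm may be randomized, may know $\sigma$, and has unlimited memory. Its queries need not lie in the span of earlier gradients.

\begin{theorem}\label{thm:lower}
Let $\kappa\geq2$, let $k$ be an even integer with $2\leq k\leq m$, and let $N,Q\geq1$ be integers. Suppose $d\geq32\cdot4^k(N+1)^2(Q+1)$. There is a distribution over quadratic losses on $\reals^d$, with $\lambda I\preceq H_i\preceq\mu I$ for all $i$, such that the output $\hat\bw$ of any algorithm making at most $N$ passes and $Q$ queries satisfies
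\[
\err(\hat\bw)~\geq~2^{-k-1}\left(1+\sqrt{\frac{m}{\kappa k}}\right)^{-36N}
\]
with probability at least $3/4$.
\end{theorem}

The construction starts from Nesterov's tridiagonal quadratic \cite{nesterov}, with its links split into odd and even ones as in \cite{arjevani}. We take one copy for each way of dividing $k$ of the losses into two equal groups. Whatever the order, in one copy all holders of odd links precede all holders of even links. That copy carries at least a $2^{-k}$ fraction of the initial error, so it cannot be ignored at high accuracy. The passage to general algorithms is related to the block Krylov reduction of \cite{chewi}, and we prove what we need directly.

Let $N^*=N^*(m,\kappa,d,\epsilon)$ be the least positive number of passes with which some algorithm, making at most two queries per visit, attains relative error $\epsilon$ with probability at least $1/2$ on every instance.

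\begin{corollary}\label{cor:exact}
Suppose $m,\kappa\geq2$ and $d\geq(24m\sqrt\kappa L)^6$. Define
\[
\ell=\min\{L,\log d,m\},\qquad \Psi=1+\frac{L}{\log\big(1+\sqrt{m/(\kappa\ell)}\big)}.
\]
Then $N^*=\Omega(\Psi)$. If $m\geq\kappa\ell$ or $L\geq\min\{\log d,m\}$, then $N^*=\Theta(\Psi)$. In all cases, $N^*=\Ocal(L)$ if and only if $m=\Omega(\kappa\ell)$.
\end{corollary}

Some lower bound on $d$ is needed here, since conjugate gradients terminates after $d$ iterations. The corollary shows that no algorithm admits a dimension-free condition for $\Ocal(L)$ passes weaker than $m=\Omega(\kappa L)$, as long as $L\leq m$. It also shows that for $\kappa\geq m\geq\log d$ and $\epsilon\leq1/d$,
\[
N^*=\Theta\left(\sqrt{\frac{\kappa\log d}{m}}\,\log\frac1\epsilon\right).
\]
This is larger by a factor of order $\sqrt{\log d}$ than the cost of accelerated methods with random access.

\section{Proofs}\label{sec:proofs}

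We first develop the comparison inequality on which all of our upper bounds rest.

\subsection{Iterated Differences and a Key Lemma}

For a random vector $\bx$ depending on $\sigma$, define the seminorms
\[
|\bx|^2=\E\norm{\bx}^2,\qquad |\bx|_j^2=\E\inner{\bx,H_{\sigma(j)}\bx},\qquad |\bx|_H^2=\E\inner{\bx,H\bx}.
\]
We have $|\bx|_j\leq\sqrt\mu\,|\bx|$. Since $\sum_lH_{\sigma(l)}=mH$ for every $\sigma$, we also have $|\bx|_H^2=\frac1m\sum_{l=1}^m|\bx|_l^2$.

A \emph{family} is a collection $\bv=(\bv[D])_{D\subseteq[m]}$ of random vectors, in which $\bv[D]$ is a function of $(\sigma(l))_{l\notin D}$. Families form a vector space. The iterated differences of a family are
\[
\bv^A=\sum_{D\subseteq A}(-1)^{|D|}\,\bv[D],\qquad A\subseteq[m].
\]
Given weights $\theta_1,\ldots,\theta_m\geq1$, put $\theta_A=\prod_{l\in A}\theta_l$, and define the positive semidefinite quadratic forms
\[
\Vcal(\bv)=\sum_A\theta_A|\bv^A|^2,\qquad
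\Ecal(\bv)=\sum_A\theta_A|\bv^A|_H^2,\qquad
\Ical_j(\bv)=\sum_A\theta_A\left(\mathbf 1_{j\in A}+\frac{|A|}{m}\right)|\bv^A|^2 .
\]

\begin{lemma}\label{lem:key}
For every family $\bv$ and every position $j$,
\[
\sum_{A\not\ni j}\theta_A\left(|\bv^A|_j-|\bv^A|_H\right)^2~\leq~13\mu\,\Ical_j(\bv).
\]
\end{lemma}
\begin{proof}
Fix $A\not\ni j$. By the triangle inequality in $\reals^m$,
\begin{equation}\label{eq:tri}
\left(|\bv^A|_j-|\bv^A|_H\right)^2\leq\frac1m\sum_{l=1}^m\left(|\bv^A|_j-|\bv^A|_l\right)^2 .
\end{equation}
The term $l=j$ vanishes, and each term with $l\in A$ is at most $\mu|\bv^A|^2$. For $l\notin A\cup\{j\}$, let $\by=\bv^{A\cup\{j\}}+\bv^{A\cup\{l\}}-\bv^{A\cup\{j,l\}}$. Expanding the definitions gives
\[
\bv^A-\by=\sum_{D\subseteq A}(-1)^{|D|}\,\bv[D\cup\{j,l\}].
\]
Exchanging $\sigma(j)$ and $\sigma(l)$ preserves the law of $\sigma$ and leaves this vector unchanged. Hence $|\bv^A-\by|_j=|\bv^A-\by|_l$, and so
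\[
\left(|\bv^A|_j-|\bv^A|_l\right)^2\leq(|\by|_j+|\by|_l)^2\leq4\mu|\by|^2\leq12\mu\left(|\bv^{A\cup\{j\}}|^2+|\bv^{A\cup\{l\}}|^2+|\bv^{A\cup\{j,l\}}|^2\right).
\]
Substitute these bounds in \eqref{eq:tri}, multiply by $\theta_A$, and sum over $A\not\ni j$. Note that $\theta_A\leq\theta_{A'}$ whenever $A\subseteq A'$. If $j\notin A'$, the total coefficient of $|\bv^{A'}|^2$ is therefore at most $13\mu\theta_{A'}|A'|/m$. If $j\in A'$, it is at most $12\mu\theta_{A'}(1+|A'|/m)$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:svrg}}

Translate coordinates so that $\bw^*=\mathbf 0$. A step at position $j$ with snapshot $\tw$ then maps $\bw$ to $\bw-\eta(H\bw+\Delta_j(\bw-\tw))$, where $\Delta_j=H_{\sigma(j)}-H$. We extend the step to families by
\begin{equation}\label{eq:step}
\bw_+[D]=\bw[D]-\eta\Big(H\bw[D]+\mathbf 1_{j\notin D}\,\Delta_j\big(\bw[D]-\tw[D]\big)\Big).
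\end{equation}
If $\bw$ and $\tw$ are families, so is $\bw_+$. The member indexed by $D$ describes the run in which the losses at positions in $D$ are replaced by $F$. The member indexed by $\emptyset$ is the actual run.

\begin{lemma}\label{lem:step}
Suppose all weights lie in $[1,2]$, and $74\eta\mu\leq\alpha\leq1$. Then
\[
\Vcal(\bw_+)\leq\Vcal(\bw)-\eta(2-6\alpha)\Ecal(\bw)+6\eta\alpha\,\Ecal(\tw)+\frac{156\eta\mu}{\alpha}\big(\Ical_j(\bw)+\Ical_j(\tw)\big).
\]
\end{lemma}
\begin{proof}
Let $\bu=\bw-\tw$, and define
\[
\Qcal(\bv)=\alpha\,\Ecal(\bv)+\frac{26\mu}{\alpha}\,\Ical_j(\bv),\qquad \bar\Qcal=\Qcal(\bw)+\Qcal(\tw).
\]
Since $\Qcal$ is a positive semidefinite quadratic form, $\Qcal(\bu)\leq2\bar\Qcal$. Taking differences in \eqref{eq:step} gives
\[
\bw_+^A=\bw^A-\eta\big(H\bw^A+\Delta_j\bu^{A\setminus\{j\}}\big).
\]
Therefore $\Vcal(\bw_+)=\Vcal(\bw)-2\eta\Ecal(\bw)+\eta(X_1+X_2+X_3)$, where
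\begin{gather*}
X_1=-2\sum_{A\not\ni j}\theta_A\,\E\inner{\bw^A,\Delta_j\bu^A},\qquad
X_2=-2\sum_{A\not\ni j}\theta_{A\cup\{j\}}\,\E\inner{\bw^{A\cup\{j\}},\Delta_j\bu^A},\\
X_3=\eta\sum_A\theta_A\big|H\bw^A+\Delta_j\bu^{A\setminus\{j\}}\big|^2 .
\end{gather*}
It suffices to show that $X_1\leq3\bar\Qcal$, $X_2\leq2\bar\Qcal$ and $X_3\leq\bar\Qcal$.

For $a,h\geq0$ we have $|a^2-h^2|\leq2h|a-h|+(a-h)^2\leq\alpha h^2+\frac2\alpha(a-h)^2$. Take $a=|\bv^A|_j$ and $h=|\bv^A|_H$. By Lemma~\ref{lem:key}, every family $\bv$ satisfies
\[
\sum_{A\not\ni j}\theta_A\left|\E\inner{\bv^A,\Delta_j\bv^A}\right|\leq\Qcal(\bv).
\]
Since $\Delta_j$ is symmetric,
\[
2\inner{\bw^A,\Delta_j\bu^A}=\inner{\bw^A,\Delta_j\bw^A}+\inner{\bu^A,\Delta_j\bu^A}-\inner{\tw^A,\Delta_j\tw^A}.
\]
Hence $X_1\leq\Qcal(\bw)+\Qcal(\bu)+\Qcal(\tw)\leq3\bar\Qcal$.

For the other two terms, note that
\[
|\Delta_j\bu^A|^2\leq2\mu\big(|\bu^A|_j^2+|\bu^A|_H^2\big)\leq6\mu|\bu^A|_H^2+4\mu\big(|\bu^A|_j-|\bu^A|_H\big)^2 .
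\]
Using Lemma~\ref{lem:key} again,
\[
\Xi:=\sum_{A\not\ni j}\theta_A|\Delta_j\bu^A|^2~\leq~6\mu\Ecal(\bu)+52\mu^2\Ical_j(\bu)~\leq~\frac{6\mu}{\alpha}\Qcal(\bu)~\leq~\frac{12\mu}{\alpha}\bar\Qcal .
\]
Young's inequality and $\theta_j\leq2$ now give
\[
X_2\leq\frac{24\mu}{\alpha}\Ical_j(\bw)+\frac{\alpha}{24\mu}\cdot2\Xi\leq2\bar\Qcal,
\qquad
X_3\leq\eta\big(2\mu\Ecal(\bw)+2(1+\theta_j)\Xi\big)\leq\frac{74\eta\mu}{\alpha}\bar\Qcal\leq\bar\Qcal. \qedhere
\]
\end{proof}

We next let the weights decrease with time. For $1\leq t\leq ST+1$, set
\[
\theta_l^{(t)}=\exp\left(\frac{1}{3K}\sum_{t'=t}^{ST}\left(\mathbf 1_{j_{t'}=l}+\frac1m\right)\right).
\]
Each position appears at most $K$ times, so $ST\leq Km$, and the weights lie in $[1,e^{2/3}]\subset[1,2]$. Write $\Vcal^{(t)},\Ecal^{(t)},\Ical_j^{(t)}$ for the corresponding forms, which are non-increasing in $t$. We have $\theta_A^{(t)}=\theta_A^{(t+1)}\exp\big((\mathbf 1_{j_t\in A}+|A|/m)/(3K)\big)$. Since $e^x\geq1+x$, every family $\bv$ satisfies
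\begin{equation}\label{eq:absorb}
\Vcal^{(t+1)}(\bv)+\frac{1}{3K}\,\Ical_{j_t}^{(t+1)}(\bv)~\leq~\Vcal^{(t)}(\bv).
\end{equation}

\begin{proposition}\label{prop:epoch}
Under the assumptions of Theorem~\ref{thm:svrg}, let $t_0=(s-1)T+1$ for some $s\in[S]$, and let $\tw$ be any family. Starting from $\bw_{t_0}=\tw$, run epoch $s$ using \eqref{eq:step}. Then
\[
\frac1T\sum_{t=t_0}^{sT}\Ecal^{(sT+1)}(\bw_t)~\leq~\left(\frac{2}{\eta\lambda T}+3000\,\eta\mu K\right)\Ecal^{(t_0)}(\tw).
\]
\end{proposition}
\begin{proof}
Take $\alpha=500\eta\mu K$. Then $74\eta\mu\leq\alpha\leq1/6$ and $156\eta\mu/\alpha\leq1/(3K)$. Apply Lemma~\ref{lem:step} with the weights $\theta^{(t+1)}$, and then apply \eqref{eq:absorb} to both $\bw_t$ and $\tw$. This gives
\[
\Vcal^{(t+1)}(\bw_{t+1})+\Vcal^{(t+1)}(\tw)\leq\Vcal^{(t)}(\bw_t)+\Vcal^{(t)}(\tw)-\eta\,\Ecal^{(t+1)}(\bw_t)+6\eta\alpha\,\Ecal^{(t+1)}(\tw).
\]
Summing over the epoch and using monotonicity of the weights,
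\[
\eta\sum_{t=t_0}^{sT}\Ecal^{(sT+1)}(\bw_t)\leq2\Vcal^{(t_0)}(\tw)+6\eta\alpha T\,\Ecal^{(t_0)}(\tw).
\]
Since $H\succeq\lambda I$, we have $\Vcal^{(t_0)}\leq\Ecal^{(t_0)}/\lambda$. Dividing by $\eta T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
Run the algorithm on families, starting from the family whose members all equal $\tw_1$. Its differences vanish for $A\neq\emptyset$, so $\Ecal^{(1)}(\tw_1)=2(F(\tw_1)-F(\bw^*))$.

For averaged snapshots, convexity shows that $\Ecal^{(sT+1)}(\tw_{s+1})$ is at most the left side of Proposition~\ref{prop:epoch}. For random snapshots, use the same choices in all members of the family. These choices are independent of $\sigma$. Conditioned on those of earlier epochs, the mean of $\Ecal^{(sT+1)}(\tw_{s+1})$ over the current choice equals that left side.

In either case we may iterate the proposition $S$ times. Keeping only the term $A=\emptyset$ of $\Ecal^{(ST+1)}(\tw_{S+1})$, whose mean is $2\E[F(\tw_{S+1})-F(\bw^*)]$, proves the theorem.
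\end{proof}

\subsection{Proof of Corollary~\ref{cor:svrg}}

Part (a) holds because the contraction factor is at most $\frac29+\frac1{36}=\frac14$.

For (b), every cycle of $S_0$ epochs multiplies $H^{1/2}(\tw-\bw^*)$ by the same matrix $W=W(\sigma)$. Theorem~\ref{thm:svrg} with $K=1$ gives $\E\norm{W\bv}^2\leq4^{-S_0}$ for each fixed unit vector $\bv$. Summing over an orthonormal basis gives $\E\norm{W}^2\leq d4^{-S_0}$. By Markov's inequality, $\norm{W}^2\leq2^{-S_0}$ except with probability at most $d2^{-S_0}\leq\delta$.

For (c), let $x=m/(\kappa L)\geq c_0$ and $S=\lceil4L/\log x\rceil\leq2L$. Take $T=\lfloor m/S\rfloor\geq m/(4L)$ and $\eta=(1500\lambda\mu T)^{-1/2}$. The contraction factor is $\sqrt{24000\kappa/T}\leq\sqrt{96000/x}\leq x^{-1/4}$. In particular $3000\eta\mu\leq1$, so the theorem applies and gives the bound $x^{-S/4}\leq\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:cg}}

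We use the following standard facts (see \cite[Chapters 6 and 9]{saad}). Suppose $M$ is symmetric positive definite. Let $Y=H^{1/2}MH^{1/2}$ and $\bv=H^{1/2}\bw^*/\norm{H^{1/2}\bw^*}$. After $n$ iterations, preconditioned conjugate gradients has relative error
\begin{equation}\label{eq:cgopt}
\min\left\{\norm{p(Y)\bv}^2~:~\deg p\leq n,~p(0)=1\right\}.
\end{equation}
For $0<a<b$, let $p(y)=T_n\big(\frac{b+a-2y}{b-a}\big)/T_n\big(\frac{b+a}{b-a}\big)$, where $T_n$ is the Chebyshev polynomial. Then $p(0)=1$, and
\begin{equation}\label{eq:cheb}
\max_{y\in[a,b]}p(y)^2~\leq~4\left(1+\frac{2}{\sqrt{b/a}-1}\right)^{-2n}\leq~4e^{-4n\sqrt{a/b}}.
\end{equation}

Suppose first that $k>m/c_1$, so that $M=I$ and we may take $b/a=\kappa$. In (a), we have $k^2\geq(m/c_1)(c_2\kappa L^2/m)\geq\kappa L^2$ if $c_2\geq c_1$, so $k$ iterations suffice. In (b), we have $m/\min\{k,m\}\leq c_1$, so the claim follows from \eqref{eq:cheb}.

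From now on $k\leq m/c_1$, so that $\gamma\leq\mu$. Put $x=\kappa k/m$ and $H'=H+\gamma I$. By \eqref{eq:params},
\begin{equation}\label{eq:r}
r:=\frac{2}{\eta(\lambda+\gamma)m}+3000\,\eta(\mu+\gamma)k=\sqrt{\frac{24000(\mu+\gamma)k}{(\lambda+\gamma)m}}\leq\sqrt{48000\min\{x,1/c_1\}}\leq\frac1{16}.
\end{equation}

\begin{lemma}\label{lem:words}
For every $\sigma$, we have $M_\leftarrow=M_\rightarrow^\top$ and $M\succ0$. Let $Z=I-H'^{1/2}M_\rightarrow H'^{1/2}$. Let $s\leq k$, let each of $Z_1,\ldots,Z_s$ be a fixed choice of $Z$ or $Z^\top$, and let $C_0,\ldots,C_s$ be deterministic matrices of norm at most $1$. Then every deterministic vector $\bu$ satisfies
\[
\E\norm{C_sZ_s\cdots C_1Z_1C_0\bu}^2\leq r^s\norm{\bu}^2 .
\]
\end{lemma}
\begin{proof}
Let $P_t=I-\eta(H_{\sigma(t)}+\gamma I)$. This matrix is symmetric, and has norm at most $1$ by \eqref{eq:r}. Unrolling \eqref{eq:sweep},
\[
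M_\rightarrow=\frac\eta m\sum_{1\leq t'<t\leq m}P_{t-1}P_{t-2}\cdots P_{t'+1},
\]
where empty products equal $I$. Reversing the order of the positions transposes this sum, so $M_\leftarrow=M_\rightarrow^\top$. Next, $\norm{\bz_{t+1}-\eta\bg}\leq\norm{\bz_t}$ implies
\[
2\eta\inner{\bg,\bz_{t+1}}\geq\norm{\bz_{t+1}}^2-\norm{\bz_t}^2+\eta^2\norm{\bg}^2.
\]
Summing over $t<m$ shows that $\inner{\bg,M\bg}=\inner{\bg,M_\rightarrow\bg}>0$ for $\bg\neq\mathbf 0$.

For the moment bound, consider SVRG with $T=m$ and averaged snapshots on the losses $\frac12\inner{\bw,(H_i+\gamma I)\bw}$. In a forward epoch, $\tw-\bw_t$ obeys \eqref{eq:sweep} with $\bg=H'\tw$. The epoch thus multiplies $H'^{1/2}\tw$ by $Z$, and a backward epoch multiplies it by $Z^\top$. Any $s$ such epochs form a schedule of multiplicity at most $k$. By Proposition~\ref{prop:epoch} and \eqref{eq:r}, each of them multiplies the form $\Ecal$ of the snapshot family, now defined using $H'$, by at most $r$. Between epochs, apply $H'^{-1/2}C_iH'^{1/2}$ to every member of the family. The result is again a family, and $\Ecal$ does not increase. Starting from the constant family $H'^{-1/2}\bu$ proves the bound.
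\end{proof}

Let $\bar Z=(Z+Z^\top)/2$, $G=HH'^{-1}$ and $\chi=1+\gamma/\lambda=1+c_1x$. Then
\begin{equation}\label{eq:Y}
Y=G^{1/2}(I-\bar Z)G^{1/2},\qquad \chi^{-1}I\preceq G\preceq I .
\end{equation}
By the triangle inequality for $|\cdot|$, the bound of Lemma~\ref{lem:words} also holds when each $Z_i$ is $\bar Z$.

\begin{proof}[Proof of part (a)]
Let $\tau=1/(4\chi)$, and let $p$ be the polynomial above with $n=k$, $a=\tau$ and $b=32$. We bound $\E\norm{p(Y)\bv}^2$ by splitting the spectrum of $Y$ into three parts.

On $[\tau,32]$, \eqref{eq:cheb} gives $p^2\leq4e^{-k/(3\sqrt\chi)}$.

For $y>32$ we have $|p(y)|\leq(y/4)^k$, because $1\leq|T_k(z)|\leq|2z|^k$ for $|z|\geq1$. Expanding $Y^k$ using \eqref{eq:Y} and applying Lemma~\ref{lem:words} gives $|Y^k\bv|\leq(1+\sqrt r)^k\leq2^k$. This part therefore contributes at most $4^{-k}$.

On $[0,\tau)$ we have $|p|\leq1$. Let $\Pi$ be the spectral projection of $Y$ for this interval, and define the seminorm $\phi(\bu)=|\Pi G^{1/2}\bu|\leq|\bu|$ on random vectors. By \eqref{eq:Y},
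\[
G^{1/2}\bu=YG^{1/2}(G^{-1}\bu)+G^{1/2}\bar Z\bu .
\]
Since $\norm{\Pi Y\bz}\leq\tau\norm{\Pi\bz}$ for all $\bz$, it follows that $\phi(\bu)\leq\frac14\phi(C\bu)+\phi(\bar Z\bu)$, where $C=G^{-1}/\chi$ has norm at most $1$. Apply this inequality recursively to depth $k$, starting from $\bu=G^{-1/2}\bv$, and bound each resulting term by Lemma~\ref{lem:words}. We obtain
\[
|\Pi\bv|\leq\left(\tfrac14+\sqrt r\right)^k\norm{G^{-1/2}\bv}\leq2^{-k}\sqrt\chi .
\]

By \eqref{eq:cgopt}, the expected relative error after $k$ iterations is at most $(\chi+1)4^{-k}+4e^{-k/(3\sqrt\chi)}$. For large enough $c_2$,
\[
\frac{\chi}{k^2}=\frac1{k^2}+\frac{c_1\kappa}{mk}\leq\frac{1}{L^2}\left(\frac1{c_2^2}+\frac{c_1}{c_2}\right)\leq\frac{1}{36L^2}.
\]
In particular $k\geq6L$ and $\chi\leq k^2$, so the error is at most $(k^2+1)4^{-k}+4\epsilon^2\leq\epsilon$.
\end{proof}

\begin{proof}[Proof of part (b)]
The alternating product $W=\cdots ZZ^\top Z$ of $k$ factors satisfies $W^\top W=(Z^\top Z)^k$. Summing Lemma~\ref{lem:words} over an orthonormal basis gives
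\[
\E\norm{Z}^{2k}\leq\E\,\tr(W^\top W)\leq dr^k.
\]
By Markov's inequality, with probability at least $1-de^{-k}\geq1-\delta$ we have $\norm{Z}\leq\rho:=\sqrt{er}$. By \eqref{eq:r}, $\rho\leq1/2$ and $\rho=\Ocal(x^{1/4})$.

On this event, \eqref{eq:Y} places the spectrum of $Y$ in an interval $[a,b]$ with $b/a=(1+4\rho)(1+c_1x)$. Thus $\sqrt{b/a}-1$ is $\Ocal(\sqrt x)$ when $x\geq1$, and is $\Ocal(x^{1/4})$ when $x\leq1$. For $y\geq0$ and $c\in[0,1]$, we have $\log(1+cy)\geq c\log(1+y)$ and $2\log(1+y)\geq\log(1+y^2)$. In both cases it follows that
\[
\log\left(1+\frac{2}{\sqrt{b/a}-1}\right)=\Omega\left(\log(1+x^{-1/2})\right).
\]
The claim now follows from \eqref{eq:cgopt} and \eqref{eq:cheb}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The chains.}
Let $n=2N+2$ and $\beta=k(\mu-\lambda)/(4m)$, and let $q\in(0,1)$ solve $\lambda q=\beta(1-q)^2$. Since $\kappa\geq2$, we have $q^{-1/2}-q^{1/2}=\sqrt{\lambda/\beta}\leq\sqrt{8m/(\kappa k)}$. Hence
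\begin{equation}\label{eq:q}
q^{-1}\leq\left(1+3\sqrt{m/(\kappa k)}\right)^2\leq\left(1+\sqrt{m/(\kappa k)}\right)^6 .
\end{equation}

Let $p=n\binom{k}{k/2}$. Index the coordinates of $\bx\in\reals^p$ by pairs $(R,s)$, where $R\subset[k]$, $|R|=k/2$ and $s\in[n]$. Define the \emph{links}
\[
\psi_{R,s}(\bx)=(x_{R,s}-x_{R,s+1})^2\quad(s<n),\qquad \psi_{R,n}(\bx)=(1-q)x_{R,n}^2 .
\]
The link $(R,s)$ is \emph{held} by the indices in $R$ if $s$ is odd, and by those in $[k]\setminus R$ if $s$ is even. Define symmetric matrices $J_1,\ldots,J_m$ by
\[
\inner{\bx,J_i\bx}=\lambda\norm{\bx}^2+\frac{\mu-\lambda}{2}\sum_{(R,s)\text{ held by }i}\psi_{R,s}(\bx).
\]
The links held by one index involve disjoint coordinates, so $\lambda I\preceq J_i\preceq\mu I$. Each link has $k/2$ holders, so the average $J$ of these matrices satisfies $\inner{\bx,J\bx}=\lambda\norm{\bx}^2+\beta\sum_{R,s}\psi_{R,s}(\bx)$.

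Let $x^*_{R,s}=q^{s-1}$, $\bb=J\bx^*$ and $\nu=\lambda+\beta(1-q)$. Direct substitution gives $b_{R,1}=\nu$, and $b_{R,s}=q^{s-2}(\lambda q-\beta(1-q)^2)=0$ for $2\leq s\leq n$. We conclude that
\begin{equation}\label{eq:energy}
\inner{\bx^*,J\bx^*}\leq2^k\nu,\qquad\text{and}\qquad \inner{\bx,J\bx}\geq\nu x_{R,n}^2\quad\text{for all }\bx,R .
\end{equation}

\paragraph{The instance.}
Let $h=8p(Q+1)$, so that $ph\leq d$. We may assume $d=ph$, since extra coordinates can be given the loss $\frac\lambda2\norm{\cdot}^2$, which the algorithm can simulate by itself. Identify $\reals^d$ with the $p\times h$ matrices, let $\be_1\in\reals^h$ be the first basis vector, and set
\[
\hat f_i(X)=\tfrac12\tr(X^\top J_iX)-\inner{\bb,X\be_1},\qquad\nabla\hat f_i(X)=J_iX-\bb\be_1^\top .
\]
The average of these functions is minimized at $X^*=\bx^*\be_1^\top$. The instance is $f_i(\bw)=\hat f_i(U\bw)$, where $U$ is a uniformly random orthogonal map of $\reals^d$.

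\paragraph{Reduction to a span.}
Condition on $\sigma$ and on the randomness of the algorithm, and regard the output as one last query. We reveal $U$ only on the span $\Scal$ of the queries and gradients seen so far. By invariance, given what has been revealed, $U$ restricted to $\Scal^\perp$ is a uniformly random isometry onto $(U\Scal)^\perp$.

If query number $t$ has a nonzero component in $\Scal^\perp$, the direction of that component is thus mapped to a uniform unit vector of $(U\Scal)^\perp$. We generate this vector by projecting a fresh standard Gaussian matrix $\Gamma_t\in\reals^{p\times h}$ on $(U\Scal)^\perp$ and normalizing. The image under $U$ of query $t$ then lies in the span of $\Gamma_1,\ldots,\Gamma_t$ and the earlier gradients $\nabla\hat f_i$.

Let $V\subseteq\reals^h$ be the span of the rows of $\Gamma_1,\ldots,\Gamma_{Q+1}$. Its law is rotation invariant and its dimension is at most $h/8$. The projection of $\be_1$ on $V$ therefore has expected squared norm at most $1/8$. By Markov's inequality, the projection $\by$ of $\be_1$ on $V^\perp$ satisfies $\norm{\by}^2\geq1/2$ with probability at least $3/4$.

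\paragraph{Progress per pass.}
Let $R$ consist of the $k/2$ elements of $[k]$ which are stored earliest under $\sigma$. For $1\leq s\leq n$, define
\[
\Lcal_s=\left\{\bx\be_1^\top+X'~:~x_{R,s'}=0\text{ for all }s'>s,\text{ and all rows of }X'\text{ lie in }V\right\}.
\]
These are increasing subspaces, which contain $\bb\be_1^\top$ and every $\Gamma_t$. If $i$ does not hold the link $(R,s)$, then $\nabla\hat f_i$ maps $\Lcal_s$ into itself.

By the choice of $R$, a pass in either direction splits into two consecutive stretches. In one, no visited index holds an even link of chain $R$, and in the other, none holds an odd link. In each stretch, and for each $s<n$, one of $\Lcal_s$ and $\Lcal_{s+1}$ is thus invariant under all the available gradient maps. Each stretch therefore raises $s$ by at most one, however many queries it contains. It follows that $\hat X=U\hat\bw$ lies in $\Lcal_{2N+1}=\Lcal_{n-1}$.

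\paragraph{The error.}
Write $\hat X=\bx\be_1^\top+X'$ as in the definition of $\Lcal_{n-1}$, so that $x_{R,n}=0$. Then $(\hat X-X^*)\by=\norm{\by}^2(\bx-\bx^*)$. When $\norm{\by}^2\geq1/2$, evaluating the trace in a basis containing $\by/\norm{\by}$ and using \eqref{eq:energy} gives
\[
\tr\big((\hat X-X^*)^\top J(\hat X-X^*)\big)\geq\norm{\by}^2\inner{\bx-\bx^*,J(\bx-\bx^*)}\geq\tfrac12\nu q^{2(n-1)}.
\]
Dividing by $\inner{\bx^*,J\bx^*}\leq2^k\nu$ yields $\err(\hat\bw)\geq2^{-k-1}q^{4N+2}\geq2^{-k-1}q^{6N}$. The theorem follows from \eqref{eq:q}. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

For the lower bound we may assume $N:=N^*\leq\Psi$. Since $\ell\leq m$, we have $\Psi\leq3\sqrt\kappa L$. With $Q=2mN$, this gives
\[
32(N+1)^2(Q+1)\leq384m\Psi^3\leq(24m\sqrt\kappa L)^3\leq\sqrt d .
\]
Take $k=2\lceil\ell/16\rceil\geq\ell/8$. Either $k=2$, or $\ell>16$ and $k\leq\ell/4$. In both cases $k\leq m$, $4^k\leq\sqrt d$ and $2^{-k-1}\geq\sqrt\epsilon$. By Theorem~\ref{thm:lower}, with probability at least $3/4$ the relative error is at least
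\[
\sqrt\epsilon\left(1+\sqrt{8m/(\kappa\ell)}\right)^{-36N}\geq\sqrt\epsilon\left(1+\sqrt{m/(\kappa\ell)}\right)^{-108N}.
\]
The algorithm succeeds with probability at least $1/2$, so this quantity is at most $\epsilon$. Hence $N\geq(\Psi-1)/216$, which together with $N\geq1$ gives $N=\Omega(\Psi)$.

For the upper bound, if $L\geq\min\{\log d,m\}$, apply Theorem~\ref{thm:cg}(b) with $\delta=1/2$. Otherwise $\ell=L$. If $m\geq2c_0\kappa L$, apply Corollary~\ref{cor:svrg}(c), and if $\kappa L\leq m<2c_0\kappa L$, apply Theorem~\ref{thm:cg}(a). In both cases use accuracy $\epsilon/2$ and Markov's inequality.

Finally, $\Psi=\Ocal(L)$ forces $m=\Omega(\kappa\ell)$. Conversely, if $m=\Omega(\kappa\ell)$, then $\Ocal(L)$ passes suffice by Theorem~\ref{thm:cg}(a) when $\ell=L$, and by Theorem~\ref{thm:cg}(b) otherwise. \qed

\section{Summary and Open Questions}\label{sec:summary}

On convex quadratics, SVRG on a single shuffle keeps its with-replacement guarantee, in every dimension, until it runs out of data. We identified the range of condition numbers in which any method can finish in $\Ocal(\log(1/\epsilon))$ passes, and the optimal number of passes at high accuracy. Never reshuffling has a provable cost, which for ill-conditioned problems at high accuracy is a factor of order $\sqrt{\min\{\log d,m\}}$.

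Our bounds do not match in one regime, where both $\kappa L>m$ and $L<\min\{\log d,m\}$. There the lower bound is of order $L\sqrt{\kappa L/m}$, whereas our dimension-free upper bound is of order $\kappa L^2/m$. The lower bound also uses losses of high rank, and does not apply to least squares, where an algorithm with unlimited memory could simply store the data. Algorithm~\ref{alg:cg} sweeps in both directions, and we do not know whether forward passes alone attain the same bound. Finally, our potential relies on the update being linear, and we make no claim about non-quadratic losses.

\end{document}
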